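# A nearly tight trade-off between running time and performance guarantee for the Maximum Coverage Problem under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Coverage problem (MCP) we choose $p$ out of $n$ candidate bases. Scanning one $\rho$-Swap neighbourhood costs $O(n^\rho)$ evaluations of the objective. For general non-decreasing submodular objectives, Nemhauser and Wolsey showed that this many evaluations yield a guarantee of $1-e^{-1}+\Theta(\rho/p)$ and no more. Their lower bound does not apply to the MCP. We show that, under the randomised Gap Exponential Time Hypothesis, the MCP is hardly any easier. There is a constant $C$ such that, for all fixed $\rho\ge1$ and $p\ge2\rho$, no algorithm whose running time is a polynomial of degree $\rho$ guarantees $1-e^{-1}+C(\rho/p)\ln^4(p/\rho)$. This determines, up to a logarithmic factor, how far Greedy Search can be beaten in a given running time.

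**Keywords:** Maximum Coverage problem; Swap Local Search; Partial enumeration; Worst-case performance; Hardness of approximation

## 1. Introduction

An instance of the Maximum Coverage problem (MCP) consists of a set $\mathcal I$ of bases, a set $\mathcal J$ of demand points with weights $d_j\ge0$, and an integer $p$. Point $j$ can be covered by the bases in $\mathcal I_j\subseteq\mathcal I$. The problem is

$$
\begin{aligned}
\text{maximise}\quad&\sum_{j\in\mathcal J}d_jz_j,\\
\text{subject to}\quad&\sum_{i\in\mathcal I}x_i\le p,\\
&\sum_{i\in\mathcal I_j}x_i\ge z_j&&\forall j\in\mathcal J,\\
&x_i,z_j\in\{0,1\}&&\forall i\in\mathcal I,\ j\in\mathcal J.
\end{aligned}
$$

A possibly randomised algorithm has *guarantee* $\alpha$ if, on every instance, it attains at least $\alpha$ times the optimum with probability at least $2/3$. Greedy Search has guarantee $1-(1-1/p)^p=1-e^{-1}+\Theta(1/p)$ [16], and the leading term cannot be improved.

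**Theorem 1** (Feige [7]). *For every constant $\epsilon>0$, it is NP-hard to approximate the MCP within $1-e^{-1}+\epsilon$.*

One can still spend more time to obtain a better solution. The usual way is $\rho$-Swap Local Search, which exchanges up to $\rho$ bases per move. Kerkkamp and Aardal [11] asked whether the structure of the MCP gives this method better guarantees than those known for submodular functions. They proved that its local optima attain a fraction $p/(2p-\rho)=1/2+\Theta(\rho/p)$ of the optimum, and that this is tight. The improvement over the submodular bound of [16] is slight.

This leaves open whether the limitation lies in Swap Local Search or in the MCP itself. We therefore ask the same question about all algorithms. *What is the best guarantee for the MCP in the time needed to scan a $\rho$-Swap neighbourhood?*

### 1.1. Performance guarantees for a given running time

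We say that an algorithm has *exponent* $\rho$ if it runs in time $O((|\mathcal I||\mathcal J|)^\rho)$. The hidden constant may depend arbitrarily on $p$ and $\rho$. For submodular functions given by an oracle, the analogous question has been settled since 1978.

**Theorem 2** (Nemhauser, Wolsey [15]). *Fix $1\le\rho\le p$ and put $q=p-\rho+1$. Consider maximising a non-decreasing submodular function $\phi$, with $\phi(\emptyset)=0$, over the $p$-element subsets of an $n$-element set. Enumerating all subsets of size $\rho-1$ and completing each one greedily takes $O(n^\rho)$ function values and has guarantee*

$$1-\frac qp\Big(1-\frac1q\Big)^{q}.$$

*No deterministic algorithm using $O(n^\rho)$ function values has a better guarantee.*

On the MCP this partial enumeration has exponent $\rho$. Since $(1-1/q)^q\le e^{-1}(1-1/(2q))$, its guarantee is at least

$$1-e^{-1}+\frac{\rho}{2ep}.\tag{1}$$

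The negative half of Theorem 2 says nothing about the MCP, whose input is explicit. It even fails for coverage functions given by an oracle. By approximate inclusion–exclusion [12], the values on sets of $O_\epsilon(\sqrt p)$ bases determine the coverage of every set of $p$ bases within a factor $1+\epsilon$. Coverage is also known to be strictly easier than submodular maximisation when $p=|\mathcal I|/2$ [8], and many geometric classes admit guarantees above $1-e^{-1}$ [1]. A much better trade-off than (1) was therefore conceivable.

The strongest known lower bounds rest on the Gap Exponential Time Hypothesis [5,14]. We use its randomised version, in the standard equivalent form with bounded occurrences.

**Hypothesis** (Gap-ETH). *There are constants $\delta,\gamma\in(0,1)$ and $\Delta$ with the following property. Consider CNF formulas with $M$ clauses, in which each clause has three distinct variables and each variable occurs in at most $\Delta$ clauses. No bounded-error randomised algorithm with running time $O(2^{\delta M})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses.*

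Under Gap-ETH, Cohen-Addad et al. [4] showed that no fixed exponent gives a guarantee of $1-e^{-1}+\epsilon$ for all $p$. Manurangsi [13] strengthened this by ruling out exponent $o(p)$. Both results concern a constant $\epsilon>0$. They leave open, for instance, whether a polynomial-time algorithm can guarantee $1-e^{-1}+p^{-1/2}$, and whether exponent $O(\epsilon^2p)$ suffices for $1-e^{-1}+\epsilon$.

### 1.2. Contribution

We prove that (1) is optimal up to a logarithmic factor in its last term, for the whole range of exponents.

**Theorem 3.** *Assume Gap-ETH. There is a constant $C$ such that, for all integers $\rho\ge1$ and $p\ge2\rho$, no algorithm with exponent $\rho$ has guarantee*

$$1-e^{-1}+C\,\frac\rho p\,\ln^4\frac p\rho$$

*on the MCP instances in which $p$ bases are opened. This holds even if all weights equal one and some $p$ bases cover all demand points.*

In particular, under Gap-ETH no algorithm with running time $f(p)(|\mathcal I||\mathcal J|)^{O(1)}$ guarantees $1-e^{-1}+\omega(\ln^4p/p)$. Greedy Search is thus nearly optimal in its second-order term as well. We can also read the theorem as a statement about running time.

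**Corollary 4.** *Assume Gap-ETH. There is a constant $c>0$ such that the following holds for $0<\epsilon\le1/(2e)$ and $p\ge\ln^4(1/\epsilon)/(c\epsilon)$. The guarantee $1-e^{-1}+\epsilon$ can be attained with exponent $\lceil2e\epsilon p\rceil$, but not with exponent $\lfloor c\epsilon p/\ln^4(1/\epsilon)\rfloor$.*

Two remarks are in order. First, with unit weights $\rho$-Swap Local Search has exponent $\rho+1$. The exponent remains $\rho+O(1)$ if we change the starting solution, or guide the search by an auxiliary objective as in [9], provided these are computable in polynomial time and the number of moves is polynomial. Theorem 3 limits all such variants at once.

Second, the result carries over to the metric $p$-median problem by the reduction of [10]. Give a base distance 1 to the points it covers and distance 3 to the others. Under Gap-ETH, exponent $\rho$ then does not suffice for the approximation factor $1+2/e-2C(\rho/p)\ln^4(p/\rho)$.

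The hard instances need a new type of demand point, for the following informal reason. Earlier reductions use Feige's partition systems, in which a point tests whether a group of $r$ bases agree on some information. Such a point is covered with probability $1-e^{-1}+\Theta(1/r)$ even without agreement. On the other hand, guessing $\rho$ bases reveals the information of a fraction $\rho r/p$ of the groups. No single group size therefore gets below $\sqrt{\rho/p}$. Our points test all group sizes simultaneously along a random binary tree, and the bases agree on more information as the groups get smaller.

Some ingredients are known. Giving each prover a random part of a formula comes from [3,6,13]. The idea that agreement propagates through a third prover comes from Dinur and Manurangsi [6]. The new parts are the tree and its coverage bound (Lemma 6), and a doubling argument that limits agreement with only a polylogarithmic loss (Lemma 8).

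## 2. The worst-case instances

We transform a formula as in Gap-ETH into an MCP instance. The proof has five steps:

1. distribute the clauses over $p$ slots, which defines the bases;
2. define the demand points and bound coverage in terms of agreement between bases;
3. show that an unsatisfiable formula forces many pairs of bases to disagree;
4. deduce that the bases of any solution agree very little;
5. sample the demand points and combine the results.

Fix $\rho$ and $p$, and let $k$ be the largest even integer with $k\le\delta p/(36\rho)$. We may assume that $k$ exceeds any given constant. Otherwise $p/\rho$ is bounded, and for large $C$ the guarantee in Theorem 3 exceeds one. Put

$$
\beta=\frac\gamma{15},\quad L=\lceil\log_2k\rceil,\quad\theta=\frac1{8L},\quad
t=\Big\lfloor\frac{k}{96L^2\ln(1/\beta)}\Big\rfloor,\quad
D=\Big\lceil\frac{32\,p\ln(1/\theta)}{\beta t}\Big\rceil .
$$

We call a formula *bad* if every assignment violates at least $\gamma M$ clauses. Except in running times, hidden constants depend only on the constants of Gap-ETH.

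### 2.1. Step 1: distribute the clauses

The elements of $[p]=\{1,\dots,p\}$ are called *slots*. Give each variable a *type*, which is a sequence of $k$ independent uniform slots. After ordering the variables within each clause, every clause has a triple of types. We require that

$$\text{each of the }p^{3k}\text{ triples of types belongs to at most }2p^{-3k}M\text{ clauses.}\tag{2}$$

For a fixed triple, the number of such clauses has mean $p^{-3k}M$ and variance at most $3\Delta p^{-3k}M$. Since $p$ and $k$ are fixed, Chebyshev's inequality shows that (2) holds with probability tending to one as $M\to\infty$. We assume (2) from now on.

A clause is *visible* to a slot if that slot occurs in the type of one of its variables. For non-empty $G\subseteq[p]$, let $\operatorname{var}(G)$ consist of the variables of the clauses that are visible to every slot of $G$. Note that $\operatorname{var}(G)$ grows when $G$ shrinks.

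A *base* $a$ consists of a slot $h(a)$, called its *home*, and an assignment to $\operatorname{var}(\{h(a)\})$ that satisfies all clauses visible to $h(a)$. The set $\mathcal I$ contains all such bases. If some slot has no base, the formula is unsatisfiable and we stop.

At most a fraction $3k/p$ of the triples contain a given slot. By (2), at most $6kM/p$ clauses are visible to it. Hence

$$|\mathcal I|\le p\,2^{18kM/p}\le p\,2^{\delta M/(2\rho)}.\tag{3}$$

### 2.2. Step 2: build the demand points

We first define a random demand point. List the slots in uniformly random order. Recursively split every list of length $g\ge2$ into its first $\lceil g/2\rceil$ and its last $\lfloor g/2\rfloor$ entries. This gives a binary *tree* whose nodes are sets of slots. Its root is $[p]$ and its leaves are singletons. Each child has between one third and two thirds of the size of its parent.

For every non-leaf node $G$ and every assignment to $\operatorname{var}(G)$, draw an independent *pointer* to a child of $G$. Child $G'$ is selected with probability $|G'|/|G|$.

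A base $a$ with $h(a)\in G$ reads the pointer that belongs to its own assignment restricted to $\operatorname{var}(G)$. It *passes* $G$ if this pointer selects the child containing $h(a)$. The base *covers* the point if it passes all non-leaf nodes containing $h(a)$. Given the tree, each base covers the point with probability exactly $1/p$.

**Lemma 5.** *If the formula is satisfiable, then there are $p$ bases that together cover every possible demand point.*

**Proof.** A satisfying assignment gives one base for each slot. At every node $G$, all these bases with home in $G$ read the same pointer. Following these pointers from the root leads to a leaf, and the base of that leaf covers the point. $\square$

Now consider an arbitrary set $S$ of at most $p$ bases with a linear order. Several of them may have the same home. Given the tree, call $a\in S$ *tied* at a node $G\ni h(a)$ if some earlier base of $S$ has its home in $G\setminus\{h(a)\}$ and coincides with $a$ on $\operatorname{var}(G)$. Otherwise $a$ is *free* at $G$.

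A base that is tied at a node is also tied at the parent of that node, and every base is free at its leaf. Let $g(a)$ be the size of the largest node at which $a$ is free.

**Lemma 6.** *For every tree and every ordered set $S$ of at most $p$ bases, the probability over the pointers that $S$ covers the point is at most*

$$1-e^{-1}+\frac{15}p\sum_{a\in S}\frac1{g(a)}.$$

The proof is an induction over the tree and is given in the Appendix. It remains to show that, for a bad formula, $S$ can be ordered so that its bases are usually free at large nodes.

### 2.3. Step 3: find rivals

For $H\subseteq[p]$, write $a\sim_Hb$ if the bases $a$ and $b$ coincide on $\operatorname{var}(H\cup\{h(a),h(b)\})$. This relation is symmetric, and it is preserved when slots are added to $H$. It is also transitive through bases with home in $H$:

$$a\sim_Hc,\quad c\sim_Hb,\quad h(c)\in H\quad\Longrightarrow\quad a\sim_Hb.\tag{4}$$

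Let $H_r$ denote the set of entries of a sequence of $r$ independent uniform slots. We use a standard amplification argument, as in [2]. Let $\mathcal E$ be a property of sets of slots that is preserved when slots are added. If $H_{r'}$ lacks $\mathcal E$ with probability at least $\eta$, then

$$\Pr[H_r\text{ has }\mathcal E]\le2\ln(1/\eta)\,\frac r{r'}\qquad(1\le r\le r').\tag{5}$$

Indeed, $H_{r'}$ contains $\lfloor r'/r\rfloor\ge r'/(2r)$ independent copies of $H_r$. If $q$ is the left-hand side of (5), this gives $\eta\le\exp(-qr'/(2r))$.

Call two bases $a$ and $b$ *rivals* if $a\sim_{H_k}b$ fails with probability at least $\beta$.

**Lemma 7.** *Suppose that the formula is bad. Let $B$ be a set of $D$ bases with distinct homes. Two independent uniform elements of $B$ are rivals with probability at least $\beta$.*

**Proof.** Suppose not. For a type $\tau$, find the first of its first $k/2$ entries that is the home of a base in $B$, and let $y(\tau)$ be that base. If there is no such entry, $y(\tau)$ is undefined. Every clause containing a variable of type $\tau$ is visible to the home of $y(\tau)$. We can therefore define a global assignment by giving each variable of type $\tau$ its value under $y(\tau)$, or an arbitrary value if $y(\tau)$ is undefined.

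Consider a clause with types $(\tau_1,\tau_2,\tau_3)$. Put $y_r=y(\tau_r)$, and let $H$ be the set of entries in the second halves of $\tau_1$ and $\tau_2$. Suppose that all $y_r$ are defined and that $y_1\sim_Hy_2$ and $y_1\sim_Hy_3$. The clause is visible to all of $H$ and to the three homes. The global assignment then coincides with $y_1$ on the clause, and so satisfies it.

Now let the three types be independent and uniform. Each $y_r$ is undefined with probability at most $\exp(-kD/(2p))\le\beta$. Given that all three are defined, they are independent and uniform in $B$, and $H$ is an independent copy of $H_k$. Each of the two relations then fails with probability at most $2\beta$. So the sufficient condition above fails for at most a fraction $7\beta$ of the triples.

By (2), the global assignment violates at most $14\beta M<\gamma M$ clauses, a contradiction. $\square$

### 2.4. Step 4: limit the agreement

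Given a set $\mathcal A$ of bases, call $a\in\mathcal A$ *popular at $H$* if the bases $b\in\mathcal A$ with $a\sim_Hb$ have at least $D$ different homes. Popularity is preserved when slots are added to $H$.

A single base can easily be popular, because other bases can copy parts of its assignment. The next lemma shows that the bases of a solution cannot all be popular.

**Lemma 8.** *Suppose that the formula is bad. Every non-empty set $\mathcal A$ of at most $p$ bases contains a base that, with probability at least $\theta$, is not popular at $H_t$.*

**Proof.** Suppose that every base of $\mathcal A$ is popular at $H_t$ with probability more than $1-\theta$. For $s=0,\dots,L$ and $a\in\mathcal A$ we construct a set $X_s(a)\subseteq\mathcal A$. It is a function of a sequence of $(2s+1)t$ independent uniform slots. Writing $H$ for the set of entries of that sequence, we maintain three properties:

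1. $a\sim_Hc$ for all $c\in X_s(a)$;
2. $|X_s(a)|\le2^sD$, and at most $2^s$ members of $X_s(a)$ have any given home;
3. $\mathbb E|X_s(a)|\ge(1-(3s+1)\theta)\,2^sD$.

For $s=L$, the third property gives $\mathbb E|X_L(a)|\ge kD/2>p$. This contradicts $|\mathcal A|\le p$.

*The case $s=0$.* If $a$ is popular at $H$, let $X_0(a)$ consist of $D$ bases $c\in\mathcal A$ with distinct homes and $a\sim_Hc$. Otherwise let $X_0(a)$ be empty.

*From $s$ to $s+1$, for $s<L$.* Split the sequence into independent parts $H'$, $H''$ and $W$, of lengths $(2s+1)t$, $t$ and $t$. With probability at least $1-\theta$, the base $a$ is popular at $H''$. In that case use $H''$ to choose a set $B\subseteq\mathcal A$ of $D$ bases $b$ with distinct homes and $a\sim_{H''}b$.

Next we look for two rivals in $B$ whose homes occur in $W$. Cut $W$ into blocks of length $\lceil p/D\rceil$. As $k$ is large, this length is at most $\beta t/(16\ln(1/\theta))$, so there are at least $4\ln(1/\theta)/\beta$ disjoint pairs of blocks. A block contains a home of $B$ with probability at least $1/2$, and the first such home identifies a uniform element of $B$. By Lemma 7, a pair of blocks yields rivals with probability at least $\beta/4$. All pairs fail with probability at most $\theta$.

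Thus, with probability at least $1-2\theta$, we find rivals $b,b'\in B$ with homes in $W$. In that case put

$$X_{s+1}(a)=X_s(b)\cup X_s(b'),$$

where both sets are evaluated at $H'$. Otherwise let $X_{s+1}(a)$ be empty. The first property follows from (4), and the second is immediate.

For the third property, condition on $H''$ and $W$. This fixes $b$ and $b'$, while $H'$ remains uniform. Let $Z$ be the set of homes of the bases in $X_s(b)\cap X_s(b')$. We claim that

$$\Pr[\,|Z|\ge\theta D\,]\le\theta.\tag{6}$$

Draw a further independent sequence $W'$ of $Lt$ slots. If $|Z|\ge\theta D$, then $W'$ meets $Z$ with probability at least $1-\exp(-Lt\theta D/p)\ge1/2$. When it does, (4) gives $b\sim_{H'\cup W'}b'$. The sequences $H'$ and $W'$ have total length at most $3Lt\le k$. Since $b$ and $b'$ are rivals, (5) yields

$$\tfrac12\Pr[\,|Z|\ge\theta D\,]\le2\ln(1/\beta)\,\frac{3Lt}k\le\frac1{16L}=\frac\theta2 .$$

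This proves (6).

By the second property, the intersection has at most $2^s|Z|$ members, and never more than $2^sD$. By (6), its expected size is at most $2\theta\,2^sD$. Therefore

$$
\mathbb E|X_{s+1}(a)|\ge(1-2\theta)\big(1-(3s+2)\theta\big)2^{s+1}D\ge\big(1-(3s+4)\theta\big)2^{s+1}D,
$$

which completes the induction. $\square$

Repeated use of Lemma 8 produces the order that we need.

**Lemma 9.** *Suppose that the formula is bad. Every set $S$ of at most $p$ bases has an order, independent of the tree, in which*

$$\mathbb E[1/g(a)]=O(L^4/k)\qquad\text{for all }a\in S.$$

*The expectation is over the random tree.*

**Proof.** Apply Lemma 8 to $S$, put the resulting base last, and repeat with the remaining bases. Fix $a\in S$, and define popularity with respect to the set $\mathcal A$ consisting of $a$ and the earlier bases. With probability at least $\theta$, the base $a$ is not popular at $H_t$.

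Condition on the position of $h(a)$ in the random list. This fixes the sizes of the nodes containing $h(a)$. Let $G$ be such a node, of size $g$ with $2\le g\le t/4$. Then $G\setminus\{h(a)\}$ is a uniform set of $g-1$ other slots. We bound the probability that $a$ is tied at $G$ in two parts.

*The base $a$ is popular at $G$.* Generate $G\setminus\{h(a)\}$ by drawing independent uniform slots until $g-1$ distinct slots other than $h(a)$ have appeared. The expected number of draws is at most $2g$. So at most $4g$ draws are needed with probability at least $1/2$, and by symmetry this event is independent of the resulting set. Using (5), we get

$$\Pr[a\text{ is popular at }G]\le2\Pr[a\text{ is popular at }H_{4g}]\le16\ln(1/\theta)\,g/t .$$

*The base $a$ is tied but not popular at $G$.* In this case some slot $h\in G\setminus\{h(a)\}$ is the home of a base $b\in\mathcal A$ with $a\sim_{G\setminus\{h\}}b$. Moreover, $a$ is not popular at $G\setminus\{h\}$. Consider one of the $g-1$ possible positions of $h$, and condition on the other entries of $G$. Fewer than $D$ of the $p-g+1$ equally likely values of $h$ can have both properties. This part therefore has probability at most $2gD/p$.

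By the definition of $D$, the two parts together give

$$\Pr[a\text{ is tied at }G]=O\big(g\ln(8L)/t\big).\tag{7}$$

If $g(a)<p$, then $a$ is tied at a node of size at most $3g(a)$. Hence

$$\mathbb E\Big[\frac1{g(a)}\Big]\le\frac1p+\sum_{G\ni h(a)}\frac3{|G|}\Pr[a\text{ is tied at }G].$$

There are $O(L)$ nodes of size at most $t/4$ in this sum, and by (7) each contributes $O(\ln(8L)/t)$. The sizes of the other nodes grow geometrically, so together they contribute $O(1/t)$. The total is $O(L\ln(8L)/t)=O(L^4/k)$. $\square$

### 2.5. Step 5: combining the results

**Proof of Theorem 3.** Construct the bases as in Step 1 and put $n=|\mathcal I|$. Let $\mathcal J$ consist of

$$m=\lceil k^2p\ln(n+1)\rceil$$

independent demand points from Step 2, each of weight one. We only draw the pointers that are read by some base. For fixed $p$ and $\rho$, the number $m$ is at most linear in $M$, and the construction takes time $2^{\delta M/(2\rho)}\operatorname{poly}(M)$.

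If the formula is satisfiable, then by Lemma 5 some $p$ bases cover all of $\mathcal J$.

Suppose that the formula is bad. By Lemmas 6 and 9, each set $S$ of at most $p$ bases covers a random point with probability at most $1-e^{-1}+O(L^4/k)$. By Hoeffding's inequality, the fraction of $\mathcal J$ covered by $S$ exceeds its mean by more than $1/k$ with probability at most $\exp(-2m/k^2)\le(n+1)^{-2p}$. There are at most $(n+1)^p$ sets $S$. So, except with probability $2^{-p}$, every feasible solution covers at most a fraction

$$1-e^{-1}+O(L^4/k)<1-e^{-1}+C\,\frac\rho p\ln^4\frac p\rho$$

of $\mathcal J$. Here we used $k=\Theta(p/\rho)$ and chose $C$ large enough.

An algorithm with the guarantee in the theorem would therefore distinguish satisfiable formulas from bad ones with bounded error. If it had exponent $\rho$, then by (3) the total running time would be $2^{\delta M/2}\operatorname{poly}(M)$. This contradicts Gap-ETH. $\square$

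**Proof of Corollary 4.** The positive statement follows from (1). For the negative one, put $x=c\epsilon/\ln^4(1/\epsilon)$ and $\rho=\lfloor xp\rfloor\ge1$. We have $\ln(1/x)\le(5+\ln(1/c))\ln(1/\epsilon)$, and $y\ln^4(1/y)$ is increasing for $y\le e^{-4}$. For a sufficiently small constant $c$, it follows that $p\ge2\rho$ and

$$C\,\frac\rho p\ln^4\frac p\rho\le Cx\ln^4\frac1x\le Cc\big(5+\ln(1/c)\big)^4\epsilon\le\epsilon .$$

Now apply Theorem 3. $\square$

Under Gap-ETH, the best guarantee with exponent $\rho\le p/2$ thus exceeds $1-e^{-1}$ by at least $\rho/(2ep)$ and by at most $C(\rho/p)\ln^4(p/\rho)$. We do not know whether the logarithmic factor can be removed. If it cannot, that factor bounds how much further an algorithm can get above $1-e^{-1}$ by using the structure of the MCP instead of submodularity alone.

## Appendix. Proof of the coverage bound

We prove Lemma 6. Fix the tree and the order. First discard the bases with $g(a)=1$. Each covers the point with probability $1/p$, which is less than its term in the claimed bound. Let $S'$ be the set of remaining bases. The words *free* and *tied* keep their meaning with respect to $S$. Every base of $S'$ is free at the parent of its leaf.

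Put $\kappa(g)=-\ln(1-1/g)$ for $g\ge2$. The function $(g-1)\kappa(g)$ is increasing and at most one. For $a\in S'$ and a non-leaf node $G\ni h(a)$, define the cost

$$
w(a,G)=\begin{cases}\kappa(|G|)&\text{if }a\text{ is free at }G,\\[4pt]
\dfrac{|G'|}{|G|-1}\,w(a,G')&\text{if }a\text{ is tied at }G,\end{cases}
$$

where $G'$ is the child containing $h(a)$. In the second case $G'$ is not a leaf, so the cost is well defined.

A *class* at $G$ is a maximal non-empty set of bases of $S'$ that have their homes in $G$ and coincide on $\operatorname{var}(G)$. The free bases of a class all have the same home, because of two bases with different homes the later one is tied.

For a class $U$ at a non-leaf node $G$, let $Q(U)$ be the probability that no base of $U$ passes all nodes on its path from $G$ downwards. We claim that

$$-\ln Q(U)\le\sum_{a\in U}w(a,G).\tag{A.1}$$

We use induction on $g=|G|$. Let the children $G_0$ and $G_1$ have sizes $g_0$ and $g_1$. All bases of $U$ read the same pointer at $G$, so

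$$Q(U)=\frac{g_0}gQ_0+\frac{g_1}gQ_1,$$

where $Q_r$ is the corresponding probability given that this pointer selects $G_r$.

If $G_r$ is not a leaf, the bases of $U$ with home in $G_r$ split into classes at $G_r$. Different classes differ on $\operatorname{var}(G_r)$, and hence on the variables of every node below $G_r$. They therefore read different, independent pointers. By induction, $Q_r\ge e^{-x_r}$, where $x_r$ is the sum of $w(a,G_r)$ over these bases. If $G_r$ is a leaf containing no home of a base of $U$, the same inequality holds with $x_r=0$.

*Case 1: no base of $U$ is free at $G$.* Then no base of $U$ has its home in a leaf child. By convexity of the exponential function,

$$-\ln Q(U)\le\frac{g_0}gx_0+\frac{g_1}gx_1,$$

which implies (A.1).

*Case 2: some base of $U$ is free at $G$.* Name the children so that the common home of the free bases lies in $G_0$. If $G_1$ is a leaf, it contains no home of a base of $U$, since such a base would also be free. So $Q_1\ge e^{-x_1}$ in any event.

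If $g_0=1$, then $Q(U)\ge(1-1/g)e^{-x_1}$. This gives (A.1), because $g_1=g-1$.

If $g_0\ge2$, we write

$$
Q(U)\ge\frac{g_0}ge^{-x_0}+\frac{g_1}ge^{-x_1}
=\Big(1-\frac1g\Big)\Big(\frac{g_0-1}{g-1}\,e^{-(x_0-\kappa(g_0))}+\frac{g_1}{g-1}\,e^{-x_1}\Big).
$$

The two weights in the last bracket sum to one. Convexity gives

$$-\ln Q(U)\le\kappa(g)+\frac{g_0-1}{g-1}\big(x_0-\kappa(g_0)\big)+\frac{g_1}{g-1}\,x_1 .$$

Each base that is free at $G$ contributes $\kappa(g_0)$ to $x_0$. For one of them this contribution is cancelled, and its cost at $G$ pays for the term $\kappa(g)$. Every other free base contributes $(g_0-1)\kappa(g_0)/(g-1)\le\kappa(g)$ to the right-hand side. Every tied base $a$ contributes at most $w(a,G)$. This proves (A.1).

It remains to evaluate the costs at the root. The ratios $|G'|/|G|$ telescope, and $g\kappa(g)\le g/(g-1)$. Hence

$$
w(a,[p])\le\frac1p\prod_{\substack{G\ni h(a)\\ |G|\ge g(a)}}\frac{|G|}{|G|-1}\le\frac1p\,e^{6/g(a)}\le\frac1p\Big(1+\frac{39}{g(a)}\Big).
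$$

The second inequality uses $|G|/(|G|-1)\le e^{2/|G|}$ and the fact that node sizes grow by a factor of at least $3/2$ towards the root. The third uses $g(a)\ge2$.

Different classes at the root read independent pointers. By (A.1) and $|S'|\le p$, the probability that $S'$ does not cover the point is at least

$$\exp\Big(-1-\frac{39}p\sum_{a\in S'}\frac1{g(a)}\Big)\ge e^{-1}-\frac{15}p\sum_{a\in S'}\frac1{g(a)}.$$

Adding the discarded bases completes the proof. $\square$

## References

[1] S. Bhore, T.M. Chan, P. Manurangsi, Approximation algorithms for geometric maximum coverage, arXiv:2607.29160, 2026.

[2] B. Bollobás, A. Thomason, Threshold functions, Combinatorica 7 (1987) 35–38.

[3] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan, From Gap-ETH to FPT-inapproximability: clique, dominating set, and more, in: FOCS 2017.

[4] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li, Tight FPT approximations for $k$-median and $k$-means, in: ICALP 2019.

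[5] I. Dinur, Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover, ECCC TR16-128, 2016.

[6] I. Dinur, P. Manurangsi, ETH-hardness of approximating 2-CSPs and directed Steiner network, in: ITCS 2018.

[7] U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998) 634–652.

[8] Y. Filmus, R. Schwartz, A.V. Smal, Separating coverage and submodular: maximization subject to a cardinality constraint, arXiv:2411.05553, 2024.

[9] Y. Filmus, J. Ward, The power of local search: maximum coverage over a matroid, in: STACS 2012, pp. 601–612.

[10] S. Guha, S. Khuller, Greedy strikes back: improved facility location algorithms, J. Algorithms 31 (1999) 228–248.

[11] R.B.O. Kerkkamp, K. Aardal, A constructive proof of Swap Local Search worst-case instances for the Maximum Coverage Problem, Oper. Res. Lett. 44 (2016).

[12] N. Linial, N. Nisan, Approximate inclusion-exclusion, Combinatorica 10 (1990) 349–365.

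[13] P. Manurangsi, Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem), in: SODA 2020.

[14] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: ICALP 2017.

[15] G.L. Nemhauser, L.A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, Math. Oper. Res. 3 (1978) 177–188.

[16] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions-I, Math. Program. 14 (1978) 265–294.
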